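# One bit per message: the consensus rate of fixed-degree circulant graphs when $n$ has a large prime factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The null-cascade graph of Niwa et al. averages $n$ nodes exactly using circulant mixing matrices with $k\ge2$ peers, but it needs about $n/k$ rounds when $n$ is prime. We ask how close to the average a circulant graph can get in fewer rounds. Equal weights, as in the $k$-peer exponential graph, leave an error of at least $(k+1)^{-\tau}$ after $\tau$ rounds whenever the largest prime factor $q$ of $n$ exceeds $k+1$. We show that binomial weights leave at most $(n/2^{\tau+1})^k$, for all $n$ and $k$. Our main result is a matching lower bound. For fixed $k$ and $\log n\ll\tau\ll q$, the smallest error over all offsets and nonnegative weights is $2^{-(k+o(1))\tau}$, or one bit per message received by a node. For prime $n$ and fixed $k\ge2$, we also determine the number of rounds needed for every accuracy $\varepsilon\le1/2$, up to a factor depending on $k$. The lower bound rests on a quantitative form of Chebotarev's theorem that is uniform over all complex weights.

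## 1 Introduction

Decentralized learning replaces global averaging by partial averaging over sparse graphs. The speed at which these graphs approach the average enters the convergence rate of algorithms such as DSGD [2]. Circulant dynamic graphs, including the 1-peer exponential graph [3], are a convenient choice because all nodes follow the same rule and the mixing matrices commute.

Niwa, Takezawa, Zhang and Kleijn [1] view such a graph as a cascade of filters with $k+1$ taps, and they propose two designs. The $k$-peer exponential graph damps the nonzero frequencies over a period of about $\log_{k+1}n$ rounds. The null-cascade graph removes these frequencies exactly, but its period grows linearly with the largest prime factor of $n$.

For prime $n$, the two periods are exponentially far apart. We study the range between them: *what is the smallest consensus error that $\tau$ circulant rounds with $k$ peers can achieve?* The weights are free real parameters, so each round can null a few frequencies and might nearly null many more. It is therefore not evident that the best error decays only exponentially in $\tau$. To our knowledge, this question has not been studied.

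Table 1: Consensus error of circulant dynamic graphs after $\tau$ rounds. Here $q$ is the largest prime factor of $n$, and $\bar k=2\lfloor k/2\rfloor$.

| Dynamic graphs | Error | Conditions |
|---|---|---|
| $k$-peer exponential [1], or any equal weights | $\ge(k+1)^{-\tau}$ | $q>k+1$ |
| Null-cascade [1] | $0$ once $\tau\ge(n-1)/\bar k$ | $n$ prime, $k\ge2$ |
| Binomial exponential (Sec. 3) | $\le(n/2^{\tau+1})^k$ | all $n,k,\tau$ |
| Every circulant graph (Sec. 4) | $\ge2^{-(k+o(1))\tau}$ | $k$ fixed, $\tau=o(q)$ |

We make three contributions.

**A graph that gains $k$ bits per round.** Placing binomial weights on doubling offsets raises the long-run rate of the $k$-peer exponential graph from at most $\log_2(k+1)$ to $k$ bits per round when $q>k+1$. The degree bound, uniform degree and commutativity are preserved.

**Optimality of this rate.** For fixed $k$, no circulant graph has a better rate while $\tau=o(q)$. When $n$ is prime and $k\ge2$, this range reaches the order at which exact averaging becomes possible. The proof shows that the frequency response of any filter with $k+1$ taps has geometric mean at least $2^{-k-o(1)}$ on $\mathbb Z_q$, once a bounded number of frequencies are set aside. The closest earlier estimates [12, 15] concern fixed algebraic weights, whereas ours may be tuned arbitrarily to $q$.

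**The trade-off between rounds and accuracy.** For prime $n$, fixed $k\ge2$ and $\varepsilon\le1/n$, accuracy $\varepsilon$ takes $\Theta(\min\{\log(1/\varepsilon),n\})$ rounds. We also give the order for $1/n<\varepsilon\le1/2$.

## 2 Preliminaries

Sec. 2.1 defines the optimal error, and Sec. 2.2 recalls exact averaging. Constants, including those in $O$, $o$ and $\Theta$, may depend on $k$.

### 2.1 Circulant graphs and their consensus error

**Definition 1** ($k$-peer circulant graph). *A $k$-peer filter is a map $h:\mathbb Z_n\to\mathbb R_{\ge0}$ with $\sum_a h(a)=1$ and at most $k+1$ nonzero values. Its frequency response is*
$$H(j)=\sum_a h(a)e^{-2\pi\mathrm i aj/n}.$$
*A $k$-peer circulant graph with $\tau\ge1$ rounds is a sequence $\boldsymbol W^{(\ell)}=\mathrm{circ}(h^{(\ell)})$, $0\le\ell<\tau$, of circulant matrices of such filters.*

A cyclic shift moves one tap to the diagonal without changing $|H|$. Each node then receives at most $k$ messages per round.

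**Definition 2** (Consensus error). *With $\boldsymbol J=\frac1n\mathbf 1_n\mathbf 1_n^\top$ and $n\ge2$, the error of the graph is*
$$\|\boldsymbol W^{(0)}\cdots\boldsymbol W^{(\tau-1)}-\boldsymbol J\|_2=\max_{j\ne0}\prod_{\ell=0}^{\tau-1}|H^{(\ell)}(j)|.\tag{1}$$
*Let $E(n,k,\tau)$ be its minimum over all $k$-peer circulant graphs. Let $T(n,k,\varepsilon)$ be the least $\tau$ with $E(n,k,\tau)\le\varepsilon$.*

The equality in (1) follows by diagonalizing with the DFT. A graph with error $\varepsilon$ has spectral gap $p=1-\varepsilon^2$ in the sense of [1, Assumption 4].

### 2.2 Null-cascade graph

We use the construction of [1] in the following form. A short proof is included in Appendix A.

**Proposition 1** (Exact averaging, after [1]). *Let $k\ge2$, $\bar k=2\lfloor k/2\rfloor$, and $n=q_1\cdots q_r$ with each $q_i$ prime. Then $T(n,k,0)\le\sum_i\lceil(q_i-1)/\bar k\rceil$.*

## 3 Revisiting the weights of the $k$-peer exponential graph

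Sec. 3.1 bounds what equal weights can achieve, and Sec. 3.2 improves on them. The proofs are in Appendix A.

### 3.1 Limit of equal weights

**Proposition 2** (Error with equal weights). *Suppose that $n$ has a prime factor $q>k+1$. If each filter of a $k$-peer circulant graph is uniform on its support, then the error after $\tau$ rounds is at least $(k+1)^{-\tau}$.*

This covers the $k$-peer exponential graph repeated over any number of periods, and every other choice of its offsets.

### 3.2 Binomial exponential graph

**Definition 3** (Binomial exponential graph). *For $0\le\ell<\tau$, the filter $h^{(\ell)}$ places weight $2^{-k}\binom ku$ at the offset $u2^\ell\bmod n$, for $u=0,\dots,k$. Weights at coinciding offsets are added.*

**Theorem 1** (Error of the binomial exponential graph). *Let $\rho_\tau$ be the distance from $2^\tau$ to the nearest multiple of $n$. For all $n,k,\tau$, the error of this graph is at most*
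$$\Big(\frac{\rho_\tau}{2^\tau}\Big)^k\le\Big(\frac n{2^{\tau+1}}\Big)^k,$$
*and it equals $2^{-k\tau}$ if $\rho_\tau=1$. Hence, for $0<\varepsilon<1$,*
$$T(n,k,\varepsilon)\le\log_2n+\tfrac1k\log_2(1/\varepsilon).$$

For example, take $(n,k,\tau)=(257,4,8)$. The error is exactly $2^{-32}\approx2.3\times10^{-10}$, while equal weights leave at least $5^{-8}\approx2.6\times10^{-6}$. Exact circulant averaging takes 64 rounds.

The telescoping identity behind Theorem 1 is familiar from cascaded integrator-comb filters [16] and B-spline subdivision [17]. The next section shows that the resulting rate is optimal.

## 4 Optimality of one bit per message

We first bound the damping that a single filter can provide. A filter can vanish at a few frequencies, so some frequencies must be excluded. The following theorem shows that a bounded number suffices.

**Theorem 2** (Quantitative Chebotarev theorem). *For every $k\ge1$ there are an integer $M$ and constants $C_0,\eta>0$ with the following property. Let $q\ge k+1$ be prime. Let $h:\mathbb Z_q\to\mathbb C$ have at most $k+1$ nonzero values, with $\sum_a|h(a)|=1$. List the numbers $|H(j)|$, $j\in\mathbb Z_q$, as $v_1\le\dots\le v_q$. Then*
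$$\text{(a)}\quad v_{k+1}\ge((k+1)!)^{-q},\qquad\qquad\text{(b)}\quad\prod_{i>M}v_i\ge2^{-kq-C_0q^{1-\eta}}.$$

The proof is in Appendix B. Part (a) follows quickly from Chebotarev's theorem [9], and part (b) is the main step.

The coefficient $k$ in (b) is sharp. For odd $q$, the binomial filter has $\prod_iv_i=2^{-k(q-1)}$ and $v_1\ge q^{-k}$. Deleting $M$ values therefore changes its product by only a polynomial factor.

For a cascade, we discard the excluded frequencies of every round and average over those that remain.

**Theorem 3** (Lower bound for all circulant graphs). *For every $k\ge1$ there are $C,\eta>0$ such that the following hold for every $n$ and every odd prime $q$ dividing $n$.*

*(i) If $\tau\le q/C$, then*
$$E(n,k,\tau)\ge2^{-\tau(k+Cq^{-\eta}+C\tau/q)}.$$

*(ii) If $\bar k\tau<q-1$, then*
$$E(n,k,\tau)\ge\exp\Big(-\frac{C\tau q}{q-1-\bar k\tau}\Big).$$

**Corollary 1** (Optimal rate). *Fix $k\ge1$, and let $q$ be the largest prime factor of $n$. If $\tau/\log n\to\infty$ and $\tau/q\to0$, then*
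$$E(n,k,\tau)=2^{-(k+o(1))\tau},$$
*and the binomial exponential graph attains this rate.*

**Corollary 2** (Rounds versus accuracy). *Fix $k\ge2$ and write $L=\ln(1/\varepsilon)$.*

*(a) Suppose that the prime factors of $n$, counted with multiplicity, sum to at most $2q$, where $q$ is the largest. Then for $0<\varepsilon\le1/n$,*
$$T(n,k,\varepsilon)=\Theta(\min\{L,q\}).$$

*(b) If $n$ is prime and $0<\varepsilon\le1/2$, then*
$$T(n,k,\varepsilon)=\Theta\Big(\min\Big\{n,\;L+\frac{\ln n}{\ln(2+(\ln n)/L)}\Big\}\Big).$$

The proofs are in Appendix C. The hypothesis of (a) holds for all primes, and for a set of integers of density one [18].

**Discussion.** Let $n$ be an odd prime and $k\ge2$. Proposition 1 and Theorem 3(ii) give $T(n,k,0)=\lceil(n-1)/\bar k\rceil$. Thus the period of the null-cascade graph is optimal, a fact that also follows directly from [9].

Theorem 3 describes what happens before that time. During the first $o(n)$ rounds, steering nulls cannot improve on the rate of the fixed binomial weights. Up to any fixed fraction less than one of the period, it can improve the rate by at most a constant factor.

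Randomizing the graph does not improve the rate either. If $\tau\le q/C$ and $B$ denotes the bound in Theorem 3(i), every random $k$-peer circulant graph with $\tau$ rounds has expected spectral gap $p\le1-B^2/2$ (Appendix C.1).

## 5 Conclusion

For fixed degree $k$ and $\log n\ll\tau\ll q$, where $q$ is the largest prime factor of $n$, the best circulant dynamic graphs gain $k$ bits of accuracy per round. Binomial weights on doubling offsets attain this rate, while equal weights gain at most $\log_2(k+1)$ bits. For prime $n$, fixed $k\ge2$ and accuracy at most $1/n$, the better of the binomial exponential graph and the null-cascade graph uses the optimal number of rounds up to a constant factor.

## References

[1] K. Niwa, Y. Takezawa, G. Zhang, W. B. Kleijn. Revisiting 1-peer exponential graph for enhancing decentralized learning efficiency.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

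[3] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, W. Yin. Exponential graph is provably efficient for decentralized deep training. NeurIPS, 2021.

[4] Y. Takezawa, R. Sato, H. Bao, K. Niwa, M. Yamada. Beyond exponential graph: communication-efficient topologies for decentralized learning via finite-time convergence. NeurIPS, 2023.

[5] Z. Song et al. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. NeurIPS, 2022.

[6] E. D. H. Nguyen, X. Jiang, B. Ying, C. A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317.

[7] X. Jiang, E. D. H. Nguyen, C. A. Uribe, B. Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596.

[8] L. Ding, K. Jin, B. Ying, K. Yuan, W. Yin. DSGD-CECA: decentralized SGD with communication-optimal exact consensus algorithm. ICML, 2023.

[9] T. Tao. An uncertainty principle for cyclic groups of prime order. Math. Res. Lett. 12, 2005.

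[10] S. Akhtari, J. D. Vaaler. Lower bounds for Mahler measure that depend on the number of monomials. Int. J. Number Theory 15, 2019. arXiv:1810.12413.

[11] P. Habegger. Diophantine approximations on definable sets. Selecta Math. 24, 2018. Theorem numbers refer to arXiv:1608.04547.

[12] P. Habegger. The norm of Gaussian periods. Q. J. Math. 69, 2018. arXiv:1611.07287.

[13] J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. Ann. of Math. 155, 2002.

[14] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.

[15] V. Dimitrov, P. Habegger. Galois orbits of torsion points near atoral sets. Algebra Number Theory 18, 2024.

[16] E. Hogenauer. An economical class of digital filters for decimation and interpolation. IEEE Trans. Acoust. Speech Signal Process. 29, 1981.

[17] J. M. Lane, R. F. Riesenfeld. A theoretical development for the computer generation and display of piecewise polynomial surfaces. IEEE Trans. Pattern Anal. Mach. Intell. 2, 1980.

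[18] P. Erdős, C. Pomerance. On the largest prime factors of $n$ and $n+1$. Aequationes Math. 17, 1978.

[19] N. Alon, Y. Roichman. Random Cayley graphs and expanders. Random Structures Algorithms 5, 1994.

[20] B. Hough. Mixing and cut-off in cycle walks. arXiv:1512.00571.

## A Technical details for Secs. 2 and 3

### A.1 Proof of Proposition 1

Let $q$ be an odd prime and $\omega=e^{-2\pi\mathrm i/q}$. Take nonzero frequencies $j_1,\dots,j_m$ with $m\le\lfloor k/2\rfloor$. The points $(\omega^{aj_1},\dots,\omega^{aj_m})\in\mathbb C^m\cong\mathbb R^{2m}$, $a\in\mathbb Z_q$, have mean zero. By Carathéodory's theorem, zero is a convex combination of at most $2m+1\le k+1$ of them. This gives a $k$-peer filter that vanishes at $\pm j_1,\dots,\pm j_m$.

Hence $\lceil(q-1)/\bar k\rceil$ filters null all nonzero frequencies of $\mathbb Z_q$. For $q=2$, one filter suffices.

For general $n$, put $b_i=q_1\cdots q_{i-1}$ and multiply the offsets of the filters for $q_i$ by $n/(b_iq_i)$. The new response at $b_iu$ equals the old response at $u\bmod q_i$. Every $j\in\{1,\dots,n-1\}$ has the form $b_iu$ with $q_i\nmid u$ for some $i$, so it is nulled. ∎

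### A.2 Proof of Proposition 2

Let $h$ be uniform on $m\le k+1<q$ offsets. Then $mH(n/q)$ is a sum of $m$ roots of unity of order dividing $q$. It is nonzero, since otherwise $1+z+\dots+z^{q-1}$ would divide an integer polynomial whose value at $1$ is $m$.

Its conjugates are the numbers $mH(jn/q)$, $1\le j<q$, and their product is a nonzero integer. The geometric mean of $|H(jn/q)|$ over these $j$ is therefore at least $1/(k+1)$. Multiplying over the rounds and using (1) gives the claim. ∎

### A.3 Proof of Theorem 1

For $z=e^{-2\pi\mathrm ij/n}\ne1$,
$$\prod_{\ell=0}^{\tau-1}H^{(\ell)}(j)=\prod_{\ell=0}^{\tau-1}\Big(\frac{1+z^{2^\ell}}2\Big)^k=\Big(\frac{1-z^{2^\tau}}{2^\tau(1-z)}\Big)^k.$$
We have $|1-z^{2^\tau}|=|1-z^{\rho_\tau}|\le\rho_\tau|1-z|$, with equality if $\rho_\tau=1$. Also $\rho_\tau\le n/2$. For the last assertion, take $\tau=\lceil\log_2n-1+k^{-1}\log_2(1/\varepsilon)\rceil$. ∎

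## B Technical details for Theorem 2 in Sec. 4

Sec. B.1 states the published results that we use, and Sec. B.2 proves part (a). Secs. B.3–B.5 bound the values $v_i$ in three ranges, and Sec. B.6 combines the bounds.

Put $s=k+1$, $\Lambda=s!$ and $\omega=e^{-2\pi\mathrm i/q}$. Adding zero weights if necessary, write
$$H(j)=\sum_{u=0}^kc_u\omega^{a_uj},\qquad\sum_u|c_u|=1,$$
with distinct $a_0,\dots,a_k\in\mathbb Z_q$. All $v_i$ are at most $1$. The threshold implicit in "for large $q$" never depends on the offsets or weights.

### B.1 Published results

The Mahler measure of a nonzero polynomial $f$ is $\mathfrak M(f)=\exp\int_0^1\ln|f(e^{2\pi\mathrm it})|\,dt$. It is multiplicative, and it lies between the modulus of the leading coefficient and the Euclidean norm of the coefficients. We write $\|f\|_1$ for the sum of the moduli of the coefficients.

**(F1) Chebotarev; see [9].** For prime $q$, every square submatrix of $(\omega^{aj})_{a,j\in\mathbb Z_q}$ is nonsingular.

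**(F2) Akhtari–Vaaler [10, Theorem 1.1].** If $f=\sum_{u=0}^kc_uz^{m_u}\neq0$ with $0\le m_0<\dots<m_k$, then $|c_u|\le\binom ku\mathfrak M(f)$. In particular, $\mathfrak M(f)\ge2^{-k}\|f\|_1$.

**(F3) Habegger [11, Theorem 2], in a special case.** Let $X\subseteq[0,1]^m$ be the common zero set of finitely many real-analytic functions on $\mathbb R^m$. Let $X^{\rm alg}$ be the union of the connected semialgebraic subsets of $X$ of positive dimension. For every $\gamma>0$ there are $c\ge1$ and $\theta\in(0,1]$ such that the following holds for all $\mu\ge1/\theta$ and $Q\ge1$. Among the rational points of height at most $Q$ that lie at distance less than $Q^{-\mu}$ from $X$, all but at most $cQ^\gamma$ lie at distance less than $Q^{-\theta\mu}$ from $X^{\rm alg}$. Distances are in the maximum norm. The height is the largest modulus of a numerator or denominator in lowest terms.

**(F4) Ax [14], in a special case.** Let $g_1,\dots,g_m$ be analytic algebraic functions on an interval, with nonconstant pairwise differences. Then $e^{g_1},\dots,e^{g_m}$ are linearly independent over $\mathbb C$.

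**(F5) Evertse–Schlickewei–Schmidt [13, Theorem 1.1].** Let $\Gamma\le(\mathbb C^*)^m$ have rank $r$, and let $b_1,\dots,b_m\in\mathbb C^*$. The equation $\sum_ub_ux_u=1$ has at most $\exp((6m)^{3m}(r+1))$ solutions $x\in\Gamma$ for which no nonempty subsum vanishes.

### B.2 Two reductions and proof of part (a)

The first reduction eliminates the weights. For $\mathbf j=(j_0,\dots,j_k)\in\mathbb Z_q^s$, put
$$\Delta(\mathbf j)=\det(\omega^{a_uj_r})_{0\le r,u\le k}.$$
Choose $u$ with $|c_u|\ge1/s$. Replacing column $u$ by $(H(j_r))_r$ gives a matrix with determinant $c_u\Delta(\mathbf j)$. Expanding this determinant yields
$$|\Delta(\mathbf j)|\le s\Lambda\max_r|H(j_r)|.\tag{2}$$

If the $j_r$ are distinct, then $\Delta(\mathbf j)$ is a nonzero element of $\mathbb Z[\omega]$ by (F1). Its $q-1$ conjugates have modulus at most $\Lambda$, so $|\Delta(\mathbf j)|\ge\Lambda^{-(q-2)}$. Applying (2) to the $s$ smallest values gives $v_s\ge\Lambda^{-q}$. This proves (a).

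The second reduction shortens exponents.

**Lemma 1** (Short dilation). *For $x\in\mathbb Z_q^N$ there are $g\in\mathbb Z_q\setminus\{0\}$ and integers $m_u\equiv gx_u\pmod q$ with $|m_u|\le q^{1-1/N}$ for all $u$.*

*Proof.* We may assume $x\ne0$. The lattice $\mathbb Zx+q\mathbb Z^N$ has determinant $q^{N-1}$. By Minkowski's theorem, it contains a nonzero point of maximum norm at most $q^{1-1/N}<q$. This point is not in $q\mathbb Z^N$. ∎

### B.3 The large values

**Lemma 2** (Product of the large values). *If $D=\lfloor2q^{1-1/k}\rfloor<q$, then $\prod_{i>D}v_i\ge2^{-kq}$.*

*Proof.* Translating the offsets, or multiplying them by a nonzero residue, preserves the list $(v_i)$. By Lemma 1 applied to $(a_u-a_0)_{u=1}^k$, we may assume that all offsets lie in $\{0,\dots,D\}$. Put $f=\sum_uc_uz^{a_u}$.

The matrix $\mathrm{circ}(h)$ has singular values $v_i$. Its first $q-D$ columns are the coefficient vectors of $f,zf,\dots,z^{q-D-1}f$, because no wraparound occurs.

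We now use Szegő's argument for Toeplitz determinants. The distance from $z^mf$ to the span of the preceding columns is the Euclidean norm of $Pf$ for some monic polynomial $P$. This norm is at least $\mathfrak M(Pf)\ge\mathfrak M(f)\ge2^{-k}$, by (F2).

The first $q-D$ columns therefore span a volume of at least $2^{-k(q-D)}$. That volume is at most the product of the $q-D$ largest singular values. ∎

### B.4 Few values are smaller than a fixed power of $q$

**Lemma 3** (Counting small values). *For every $\gamma>0$ there are $\lambda,C_1>0$ such that, for large $q$, at most $C_1q^\gamma$ frequencies satisfy $|H(j)|<q^{-\lambda}$.*

*Proof.* We first prove a statement that involves no weights.

*Claim.* For each $N\ge1$ there are $\lambda_N,K_N>0$ with the following property. For each large prime $q$ there is a set $S_N\subseteq\mathbb Z_q$ with $|S_N|\le K_Nq^\gamma$ such that, whenever
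$$\Big|\sum_{u=1}^{N'}\sigma_u\omega^{x_u}\Big|<q^{-\lambda_N},\qquad1\le N'\le N,\quad\sigma_u\in\{\pm1\},\quad x_u\in\mathbb Z_q,\tag{3}$$
we have $x_u-x_{u'}\in S_N$ for some $u\ne u'$.

We argue by induction. For $N=1$, take $\lambda_1=1$ and $S_1=\emptyset$, since (3) cannot hold. For $N\ge2$, we will take $\lambda_N\ge\lambda_{N-1}$ and $S_N\supseteq S_{N-1}$, so only $N'=N$ remains. There are finitely many sign vectors, and it suffices to treat each separately.

Fix the signs, set $y_N=0$, and define
$$F(y)=\sum_{u=1}^N\sigma_ue^{-2\pi\mathrm iy_u},\qquad X=\{y\in[0,1]^{N-1}:F(y)=0\}.$$
If $X$ is empty, then (3) is impossible for large $q$ by compactness. Assume that $X$ is nonempty.

We show that a nonempty proper subsum of $F$ vanishes at each $y'\in X^{\rm alg}$. By curve selection, $y'$ is a limit of a nonconstant analytic semialgebraic arc $y(t)$ in $X$. Call $u$ and $u'$ equivalent if $y_u(t)-y_{u'}(t)$ is constant. There are at least two classes, because $y_N=0$ and some coordinate is nonconstant. Along the arc, the sum over each class is a constant times one exponential. By (F4), all these constants are zero. Each class sum therefore vanishes on the arc, and at $y'$ by continuity.

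Take $c,\theta$ from (F3), and put $\mu=(\lambda_{N-1}+1)/\theta$. The Łojasiewicz inequality [11, Theorem 8] gives $c',\beta>0$ with $\mathrm{dist}(y,X)\le c'|F(y)|^\beta$ on the cube. Choose $\lambda_N\ge(\mu+1)/\beta$.

Suppose that (3) holds, and set $y_u=((x_u-x_N)\bmod q)/q$. Then $y$ has height at most $q$, and $\mathrm{dist}(y,X)<q^{-\mu}$ for large $q$. There are two cases.

- The point $y$ is one of the at most $cq^\gamma$ exceptions in (F3). For every exception in $q^{-1}\mathbb Z^{N-1}$, we put the residue of $qy_1$ into $S_N$. Then $x_1-x_N\in S_N$.
- The point $y$ is within $q^{-\lambda_{N-1}-1}$ of $X^{\rm alg}$. Then a nonempty proper subsum of $F(y)$ has modulus at most $2\pi Nq^{-\lambda_{N-1}-1}<q^{-\lambda_{N-1}}$. By induction, some difference lies in $S_{N-1}$.

This proves the claim.

Now take $N=\Lambda$ and $\lambda=\lambda_\Lambda+1$, and let $\mathcal B=\{j:|H(j)|<q^{-\lambda}\}$. For every $\mathbf j\in\mathcal B^s$ and large $q$, inequality (2) gives $|\Delta(\mathbf j)|<q^{-\lambda_\Lambda}$. The determinant is the signed sum
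$$\Delta(\mathbf j)=\sum_{\pi}\mathrm{sgn}(\pi)\,\omega^{\sum_ra_{\pi(r)}j_r}$$
over the $\Lambda$ permutations of $\{0,\dots,k\}$. By the claim, there are $\pi\ne\pi'$ with
$$\sum_r(a_{\pi(r)}-a_{\pi'(r)})\,j_r\in S_\Lambda.$$
Since the offsets are distinct, the left side is a nonzero linear form in $\mathbf j$ over the field $\mathbb Z_q$. It takes each value at most $|\mathcal B|^{s-1}$ times on $\mathcal B^s$. Hence $|\mathcal B|^s\le\Lambda^2|S_\Lambda||\mathcal B|^{s-1}$, and so $|\mathcal B|\le\Lambda^2K_\Lambda q^\gamma$. ∎

### B.5 Boundedly many values are exponentially small

Set
$$A=\exp((6k)^{3k}s),\qquad M_0=\lfloor2^sA\rfloor+1,\qquad\eta=\frac1{3sM_0}.$$

**Lemma 4** (Lower bound on one value). *For large $q$, we have $v_{M_0}\ge\exp(-q^{1-2\eta})$.*

*Proof.* Let $j_1,\dots,j_{M_0}$ be distinct frequencies carrying the $M_0$ smallest values. Apply Lemma 1 to all $sM_0$ products $a_uj_r$. We obtain $g\ne0$ and integers
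$$m_{ru}\equiv ga_uj_r\pmod q,\qquad|m_{ru}|\le q^{1-3\eta}.$$
Let $\zeta$ be the primitive $q$-th root of unity with $\zeta^g=\omega$. Then $\zeta^{m_{ru}}=\omega^{a_uj_r}$.

Consider the $s\times s$ minors of the $M_0\times s$ matrix $(z^{m_{ru}})$. Discard those that vanish identically. Multiply each remaining minor by a power of $z$ to make it a polynomial with nonzero constant term, and call the resulting set $\mathcal P$. By (2), every $P\in\mathcal P$ satisfies
$$P\in\mathbb Z[z],\qquad\|P\|_1\le\Lambda,\qquad\deg P\le d:=\lceil2sq^{1-3\eta}\rceil,\qquad|P(\zeta)|\le s\Lambda v_{M_0}.\tag{4}$$

*Step 1: if $\alpha\in\mathbb C^*$ is not a root of unity, then $P(\alpha)\ne0$ for some $P\in\mathcal P$.*

Otherwise there is a vector $b\ne0$ with $\sum_ub_u\alpha^{m_{ru}}=0$ for every row $r$. For each $r$, choose a minimal nonempty $I_r\subseteq\mathrm{supp}\,b$ on which this sum vanishes. Then $|I_r|\ge2$, and some set $I$ occurs for more than $A$ rows.

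Fix $u_0\in I$. For each of these rows, the vector $x_u=\alpha^{m_{ru}-m_{ru_0}}$, $u\in I\setminus\{u_0\}$, solves
$$\sum_{u\in I\setminus\{u_0\}}(-b_u/b_{u_0})\,x_u=1.$$
By minimality, no nonempty subsum vanishes. These solutions lie in $\langle\alpha\rangle^{|I|-1}$, a group of rank $|I|-1\le k$.

The solutions are distinct. Indeed, $\alpha$ has infinite order, and $m_{ru}-m_{ru_0}\equiv g(a_u-a_{u_0})j_r$ takes different values for different rows. By (F5) there are at most $A$ such solutions, a contradiction. This proves Step 1 and shows that $\mathcal P$ is nonempty.

*Step 2: some $P\in\mathcal P$ has $|P(\zeta)|\ge e^{-O(d\log d)}$.*

Fix $P\in\mathcal P$. If $P$ has no root at distance less than $1$ from $\zeta$, then $|P(\zeta)|\ge1$. Otherwise let $\alpha$ be a root nearest to $\zeta$, let $\nu$ be its multiplicity, and put $\delta=|\zeta-\alpha|<1$. A nonzero root of a polynomial with at most $\Lambda$ terms has multiplicity less than $\Lambda$, by the Vandermonde determinant. Thus $\nu<\Lambda$.

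We use Liouville's inequality in the form
$$|Q(\alpha)|\ge(\Lambda\|Q\|_1)^{-d}\qquad\text{for }Q\in\mathbb Z[z],\ \deg Q\le d,\ Q(\alpha)\ne0.\tag{5}$$
To verify it, let $R$ be the minimal polynomial of $\alpha$ over $\mathbb Z$. Then $\deg R\le d$ and $\mathfrak M(R)\le\mathfrak M(P)\le\Lambda$. The resultant of $R$ and $Q$ is a nonzero integer of modulus at most $|Q(\alpha)|\,\|Q\|_1^d\,\mathfrak M(R)^d$.

Every other root $\alpha'$ of $P$ satisfies $|\alpha-\alpha'|\le2|\zeta-\alpha'|$. Take $Q=P^{(\nu)}/\nu!$, which has integer coefficients and $\|Q\|_1\le\Lambda d^\nu$. Factoring $P$ and applying (5) gives
$$|P(\zeta)|\ge\delta^\nu2^{-d}|Q(\alpha)|\ge\delta^\Lambda e^{-O(d\log d)}.\tag{6}$$

Suppose first that $\alpha$ is a root of unity of order $m$. Then $\varphi(m)\le d<q-1$, so $\alpha\ne\zeta$. Also $m\le2\varphi(m)^2\le2d^2$, and hence $\delta\ge4/(mq)\ge q^{-3}$. Inequality (6) now gives the required bound.

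Suppose instead that $\alpha$ is not a root of unity. Step 1 provides $P_1\in\mathcal P$ with $P_1(\alpha)\ne0$, and (5) gives $|P_1(\alpha)|\ge\Lambda^{-2d}$. Since $|P_1'(z)|\le\Lambda d2^d$ for $|z|\le2$,
$$|P_1(\zeta)|\ge\Lambda^{-2d}-\delta\Lambda d2^d.$$
Either $|P_1(\zeta)|\ge\frac12\Lambda^{-2d}$, or $\delta\ge e^{-O(d)}$ and (6) applies. This proves Step 2.

By (4), $v_{M_0}\ge e^{-O(d\log d)}$. The lemma follows because $d\log d=o(q^{1-2\eta})$. ∎

### B.6 Proof of part (b)

Let $q$ be large, take $D$ from Lemma 2, and apply Lemma 3 with $\gamma=\eta$. Among the values $v_i$ with $M_0<i\le D$, at most $C_1q^\eta$ are below $q^{-\lambda}$. Each of those is at least $\exp(-q^{1-2\eta})$ by Lemma 4. Therefore
$$\sum_{M_0<i\le D}\ln\frac1{v_i}\le C_1q^\eta q^{1-2\eta}+2q^{1-1/k}\lambda\ln q=O(q^{1-\eta}),$$
where we used $\eta<1/k$. Together with Lemma 2, this proves (b) for large $q$ with $M=M_0$.

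Increasing $M$ preserves (b), because all $v_i\le1$. Choose $M\ge M_0$ larger than every remaining prime. For those primes the product is empty. ∎

## C Technical details for Theorem 3 and its corollaries in Sec. 4

### C.1 Proof of Theorem 3

Reducing the offsets modulo $q$ turns a $k$-peer filter on $\mathbb Z_n$ into one on $\mathbb Z_q$. Its response at $j$ is the original response at $jn/q$. Write $H^{(\ell)}$ for the reduced responses and $G(j)=\prod_\ell|H^{(\ell)}(j)|$. By (1), the error is at least the geometric mean of $G$ over any nonempty set $\mathcal R\subseteq\mathbb Z_q\setminus\{0\}$.

**(i)** Take $C\ge\max\{2(M+1),k+1\}$. Remove the frequency $0$ and, for each round, the $M$ frequencies with the smallest responses. The remaining set satisfies $|\mathcal R|\ge q-(M+1)\tau\ge q/2$.

All responses have modulus at most $1$, so Theorem 2(b) gives $\prod_{j\in\mathcal R}|H^{(\ell)}(j)|\ge2^{-kq-C_0q^{1-\eta}}$ for each $\ell$. Hence
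$$\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\log_2\frac1{G(j)}\le\tau\,(k+C_0q^{-\eta})\Big(1+\frac{2(M+1)\tau}q\Big).\tag{7}$$
Enlarging $C$ proves (i).

**(ii)** The hypothesis implies $q\ge k+1$. Let $\mathcal N^{(\ell)}$ be the set where $|H^{(\ell)}(j)|<((k+1)!)^{-q}$. By Theorem 2(a), it has at most $k$ elements. It excludes $0$, and it is closed under $j\mapsto-j$ because the weights are real. Since $q$ is odd, its size is even, and thus at most $\bar k$.

Let $\mathcal R$ consist of the nonzero frequencies outside all $\mathcal N^{(\ell)}$. Then $|\mathcal R|\ge q-1-\bar k\tau>0$. By the definition of $\mathcal N^{(\ell)}$ and Theorem 2(b),
$$\prod_{j\in\mathcal R}|H^{(\ell)}(j)|\ge((k+1)!)^{-Mq}\,2^{-kq-C_0q^{1-\eta}}\ge e^{-Cq}$$
for a suitable $C$. Multiplying over the rounds and taking the $|\mathcal R|$-th root proves (ii). ∎

**Random graphs.** Let the rows of $\mathbf X$ be an orthonormal basis of the $q$-periodic vectors in $\mathbb R^n$ with mean zero. Then $\overline{\mathbf X}=0$ and $\|\mathbf X\|_F^2=q-1$. For every realization $\mathbf W$ of the product of the mixing matrices, (7) and the AM–GM inequality give
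$$\|\mathbf X\mathbf W\|_F^2=\sum_{j\ne0}G(j)^2\ge|\mathcal R|B^2\ge\tfrac12(q-1)B^2.$$
Taking expectations shows that the spectral gap of [1, Assumption 4] satisfies $p\le1-B^2/2$.

### C.2 Proof of Corollary 1

The hypotheses imply $q\to\infty$. Theorems 1 and 3(i) give
$$k-\frac{k\log_2n}\tau\le\frac1\tau\log_2\frac1{E(n,k,\tau)}\le k+Cq^{-\eta}+\frac{C\tau}q.$$
Both bounds tend to $k$, and both also apply to the error of the binomial exponential graph. ∎

### C.3 Proof of Corollary 2

Write $T=T(n,k,\varepsilon)$. If $q$ is odd and $T\le(q-1)/(2k)$, then Theorem 3(ii) gives $\varepsilon\ge e^{-3CT}$. Consequently
$$T\ge c\min\{L,q\}\tag{8}$$
for some $c>0$. This also holds for $q=2$, since $T\ge1$.

**(a)** Proposition 1 gives $T\le2q$. Theorem 1 gives $T=O(L)$ when $\varepsilon\le1/n$. Together with (8), this proves (a).

**(b)** We may assume that $n$ is large. Proposition 1 gives $T\le n$.

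For the other upper bound, use independent filters with weight $1/2$ at $0$ and weight $1/2$ at a uniformly random offset. Put $m=\lceil2+(\ln n)/L\rceil<n$. For $j\ne0$, the binomial expansion gives
$$\mathbb E|H(j)|^{2m}=4^{-m}\binom{2m}m\le m^{-1/2}.$$
By Markov's inequality and a union bound, the error exceeds $\varepsilon$ with probability at most $(n-1)e^{2mL}m^{-\tau/2}$. Since $mL\le3L+\ln n$, this probability is less than $1$ for $\tau=\lceil(6\ln n+12L)/\ln m\rceil$. This value of $\tau$ has the required order.

For the lower bound, (8) suffices if $L\ge\ln n$. If $L<\ln n$, it gives $T\ge cL$, and it remains to prove
$$T=\Omega\Big(\frac{\ln n}{\ln(2+(\ln n)/L)}\Big).$$
This is immediate if $T\ge(\ln n)/(k\ln8)$. Otherwise $T\le\ln n$ and $\delta:=n^{-1/(kT)}\le1/8$.

Apply Lemma 1 to the $kT$ offset differences $a^{(\ell)}_u-a^{(\ell)}_0$ of an optimal graph. At the resulting frequency $g\ne0$, every tap of a filter has phase within $2\pi\delta$ of its first tap. The weights are nonnegative, so
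$$|H^{(\ell)}(g)|\ge\cos(2\pi\delta)\ge e^{-40\delta^2}.$$
Hence $L\le40T\delta^2\le40\delta^2\ln n$. Taking logarithms gives $2(\ln n)/(kT)\le\ln(40(\ln n)/L)$, which is the required bound. ∎

## D Related works

**(i) Graphs for decentralized learning.** The 1-peer exponential graph averages exactly when $n$ is a power of two [3]; Nguyen et al. [6] prove this with the DFT. The base-$(k+1)$ graph [4] and the factorizations in [7] handle arbitrary $n$ with matrices that are generally not circulant. DSGD-CECA [8] uses an auxiliary variable at each node. The random EquiDyn graphs [5] have an expected gap independent of $n$, and our bound for random graphs applies to their directed, circulant version. The filter interpretation and the exact circulant construction are due to Niwa et al. [1].

**(ii) Sparse sums of roots of unity.** Chebotarev's theorem and Tao's uncertainty principle [9] count exact zeros. Akhtari and Vaaler [10], sharpening work of Dobrowolski and Smyth, obtain the constant $2^{-k}$ for the geometric mean over the whole unit circle. Passing to $q$-th roots of unity requires control of the small values. Even for a sum of five such roots, a polynomial lower bound is only conjectured; see the discussion of Myerson's problem in [11].

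The closest earlier work is Habegger's study of Gaussian periods [12], where all weights equal one. The combination of dilation, estimates for algebraic roots and counting through (F3) comes from that paper. Dimitrov and Habegger [15] treat a fixed polynomial with algebraic coefficients, under an atorality hypothesis. Theorem 2 allows arbitrary complex weights and offsets. It achieves this through the determinant inequality (2), the count of linear forms in Lemma 3, and the use of (F5) in Lemma 4.

**(iii) Coarse accuracy.** The random choice of offsets and the lattice argument in Appendix C.3 are standard methods for abelian Cayley graphs; see [19, 20].

## E Limitations and future work

First, the lower bounds concern circulant matrices with nonnegative scalar weights and one variable per node. Noncirculant graphs can average exactly in $O(\log n)$ rounds [4]. We also claim no better DSGD complexity, because the bound in [2] needs only a constant spectral gap. The improvement concerns averaging to high accuracy.

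Second, $k$ is fixed and the constants are not explicit, so Theorem 3 is an asymptotic statement. Using Lemma 2 alone in Appendix C.1 gives the explicit bound
$$E(n,k,\tau)\ge2^{-k\tau q/(q-1-D\tau)},\qquad D=\lfloor2q^{1-1/k}\rfloor,$$
whenever $q\ge k+1$ and $D\tau<q-1$. This yields the sharp rate only for $\tau=o(q^{1/k})$.

Third, when $\tau$ is a positive fraction of $q$, we do not determine the sharp rate. We also leave open the full trade-off for integers whose prime factors have a sum much larger than the largest one.
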